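# A Deterministic O(log n)-Approximation for Minimum Bandwidth by Semi-Definite Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm that orders any $n$-vertex graph of bandwidth $b^*\ge1$ with bandwidth $O\big(b^*\sqrt{\log n\,\log(2n/b^*)}\big)$. In particular, it is an $O(\log n)$-approximation. The algorithm is a new rounding of the semi-definite relaxation of Blum, Konjevod, Ravi and Vempala, and we show that the worst-case integrality gap of that relaxation is $\Theta(\log n)$.

## 1 Introduction

An *ordering* of a graph $G=(V,E)$ is a bijection $\pi:V\to\{1,\dots,n\}$. The *dilation* of an edge $uv$ is $|\pi(u)-\pi(v)|$. We study two objectives.

1. *Minimum bandwidth*: minimize the largest dilation. We write $b^*$ for the optimum and assume $E\neq\emptyset$.
2. *Minimum-length ordering*: minimize the $L_2$ norm of the dilations, or more generally their $L_p$ norm.

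Blum, Konjevod, Ravi and Vempala [3] rounded semi-definite programs (SDPs) by random projection. They obtained the ratios $O(\sqrt{n/b^*}\log n)$ for the first problem and $O(\log^{3/2}n)$ for the second. We round their bandwidth SDP differently and obtain the ratio

$$O\Big(\sqrt{\log n\,\log(2n/b^*)}\Big).$$

This is always $O(\log n)$, and it is $O(\sqrt{\log n\log\log n})$ when $b^*\ge n/\mathrm{polylog}\,n$. The same rounding gives $O(\log n)$ for the $L_p$ norm, for each fixed integer $p\ge2$. We also answer their question about the integrality gap of the bandwidth SDP: in the worst case it is $\Theta(\log n)$.

Feige [9] gave the first polylogarithmic approximation for bandwidth, using volume-respecting embeddings. The best published ratios we know for general graphs are $\log^3n$ times a power of $\log\log n$. They are due to Dunagan and Vempala [8] and Lee [15], and are the closest earlier results. Better ratios are known for trees, $O(\log^{2.5}n)$ [12], and for caterpillars, $O(\log n/\log\log n)$ [10]. A ratio of $c\sqrt{\log n/\log\log n}$ for small $c$ would put NP in quasi-polynomial time [7]. Recently Chudnovsky, Lokshtanov and Nevo [5] gave a fixed-parameter approximation for bandwidth, and Anand [2] gave $O(\log n)$-approximations for cutwidth and pathwidth.

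We borrow several ideas. Recursive bisection for layout problems goes back to [16] and earlier. Telescoping an entropy over scales is in the spirit of [14]. Two-sided pointwise gradients come from Hajłasz [13]. Lemma 3 is a discrete form of the touching-paraboloid estimate for elliptic equations [4]. Random choices are removed with exponential weights, as in [17].

## 2 The Semi-Definite Relaxation

The relaxation of [3] assigns a vector $x_v$ to each vertex and minimizes $b$ subject to

$$
\begin{aligned}
&|x_v|=n,\qquad x_u\cdot x_v\ge0 &&(u,v\in V),\\
&|x_u-x_v|\le b &&(uv\in E),\\
&\sum_{u\in S}|x_u-x_v|^2\ge \tfrac1{12}|S|(|S|+1)(|S|+2) &&(v\in V,\ S\subseteq V\setminus\{v\}).
\end{aligned}\tag{1}
$$

Call its optimum $\mathrm{sdp}$. Placing an optimal ordering evenly on a quarter-circle shows that $\mathrm{sdp}\le2b^*$. Taking $|S|=1$ shows that $\mathrm{sdp}\ge1/\sqrt2$.

Call a family of vectors *spread* if, for every $v$ and $r>0$, at most $4r$ other vectors lie within distance $r$ of $x_v$. The last constraint gives this with $\sqrt{12}$ in place of $4$. So the ellipsoid method [3, 11] yields, in polynomial time, rational spread vectors whose edges have length at most an integer $b=O(\mathrm{sdp})$. We may assume $b\le n$, since otherwise any ordering will do.

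The rounding uses only that the vectors are spread. We work with the integer metric $d(u,v)=\lceil|x_u-x_v|\rceil$, in which a ball of radius $r$ has at most $4r+1$ vertices. "Lipschitz" refers to $d$. A $\Lambda$-Lipschitz function $f$ on a subset extends to $V$ by McShane's formula $\min_u(f(u)+\Lambda d(u,v))$. Clipping to an interval preserves the Lipschitz constant, and so does rounding down when $\Lambda$ is an integer.

## 3 The Algorithm

The algorithm has a parameter $\Lambda=O(\sqrt{\log n\log(2n/b)})$.

1. Solve the SDP.
2. Start with the interval of positions $(0,n]$, holding all vertices.
3. While some interval has more than $\Lambda b$ positions, adjust its auxiliary data (Lemma 6) and split it and its vertices in two (Lemma 5).
4. Order the vertices of each final interval arbitrarily.

### 3.1 Overview of the analysis

We maintain one geometric property. For an interval of length $s$, the vertices before it and the vertices after it are at distance at least $s/\Lambda$. The splits are balanced, so this makes the ordering $O(\Lambda)$-Lipschitz above scale $b$.

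The property is certified by $\Lambda$-Lipschitz functions, a bounded number from each earlier split. Each function pins some vertices of the interval and prevents us from moving them freely. We must keep the pinned vertices to a small fraction. There are three steps.

First, Lemma 2 builds functions that pin few vertices. Roughly, a function pins a fraction $(\log n)^{-1/4}k^{-3/4}$ of an interval $k$ levels later. Summed over $k=O(\log n)$, this is a small constant.

Second, that estimate holds only on average over intervals, and we need it for all of them. We therefore cut each function only at *safe* values, around which its level sets are sparse at every scale. When safe values become scarce, we weaken the notion of safety slightly. Lemma 6 shows that a constant total weakening suffices.

Third, a large block of vertices may lie between two cuts of one function, and splitting the block requires copies of the function. Lemma 5 thins these copies when necessary, so that they start with no weakening.

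## 4 Approximation Guarantees

Let $c=1/480$ and $\eta=c/16$. We use integer constants $D,\tau_*,C_1,C_2,A,B,K_0$, chosen in this order, each sufficiently large in terms of the earlier ones. We take $K_0$ to be a power of $2^{13}$.

Let $K=2^{13J}$ be the largest power of $2^{13}$ not exceeding $\max(K_0,\log_2(n/b))$. The phrase "for large $K$" refers to the choice of $K_0$. Put

$$\lambda=\big\lceil\sqrt{(\ln n)/K}\,\big\rceil,\qquad \Lambda=B\lambda K,$$

and, for $0\le i\le J$,

$$\delta_i=2^{J-i},\qquad k_i=K/\delta_i^{12},\qquad \lambda_i=\lambda\delta_i^9,\qquad \omega_i=AK/\delta_i^{10}.$$

Thus $K=\delta_0^{13}$, $k_0=\delta_0$ and $\omega_0=A\delta_0^3$.

For a size $s$, put $s_0=s$ and $s_i=s8^{-k_i}$ for $i\ge1$. We charge a level set of $m$ vertices the amount

$$\Theta_s(m)=\max_i\ \omega_i\min(m,s_i).$$

Clearly $\Theta_s(m)\le\omega_Jm$. For $0\le m'\le m\le s$ with $m>0$, we also have

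$$\Theta_s(m')\le2^{10}\big(m'/m+2^{-k_1}\big)\Theta_s(m).\tag{2}$$

To see this, compare term $i\ge1$ for $m'$ with term $i-1$ for $m$, using $\omega_i=2^{10}\omega_{i-1}$ and $s_i\le2^{-k_1}s_{i-1}$. Term $0$ is linear.

Let $\gamma$ be a vector of 4-wise independent uniform signs, drawn from a sample space of polynomial size [1]. The first lemma smooths the projection onto $\gamma$. It is proved in the appendix and is used only in the analysis.

**Lemma 1.** *Let $X\subseteq V$, and let $\rho_0,\dots,\rho_J>0$ satisfy $\rho_i\le2^{-k_i}\rho_{i-1}$. There are functions $g_1$ and $h_0,\dots,h_J\ge0$ on $X$, depending on $\gamma$, such that:*

- *(a) $\mathbf E|g_1(v)-\gamma\cdot x_v|=O(\rho_0\lambda\sqrt K)$;*
- *(b) $|g_1(u)-g_1(v)|\le d(u,v)\,(h_i(u)+h_i(v))$ whenever $d(u,v)\le\rho_i$;*
- *(c) $\mathbf E\,h_i(v)^4=O(\lambda_i^4/\delta_i^{10})$.*

**Lemma 2.** *Let $U\subseteq V$ have size $s\ge\Lambda$, and let $\mu$ be a probability measure on $U$ with $\mu(v)\le\delta_0^2/s$ for all $v$. In polynomial time one can find a $\Lambda$-Lipschitz function $f:V\to\{0,\dots,4s\}$ with $\mu(f=0)\ge c$, $\mu(f=4s)\ge c$ and*

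$$\sum_{0<y<4s}\Theta_s\big(|U\cap f^{-1}(y)|\big)\le s/2.$$

**Proof.** *Localizing.* Put $t=4s/\Lambda$. Let $R$ be the least integer such that some ball of radius $R$, centered at a vertex $o\in U$, has measure at least $1/2$. The vectors are spread, so $R\ge s/(10\delta_0^2)$. This is much larger than $t$.

The ball of radius $2R$ has at most $10R$ vertices. Hence some shell $\{v\in U:R'<d(o,v)<R'+t\}$ with $R\le R'\le2R-t$ has at most $20t$ vertices. Its measure is at most $1/8$. Let $X$ and $Y$ be the parts of $U$ inside and outside the shell.

If $\mu(Y)\ge1/8$, set $f=0$ on $X$ and $f=4s$ on $Y$, and extend. The sum in the lemma is then at most $20t\omega_J\le s/2$. So assume $\mu(Y)<1/8$, which gives $\mu(X)\ge3/4$.

*Projecting.* By minimality of $R$, the pairs in $X^2$ with $d(u,v)\ge R$ have product measure at least $3/16$. These pairs have Euclidean distance at least $R/2$.

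Put $g_0(v)=\gamma\cdot x_v$. Since $\mathbf E(\gamma\cdot w)^4\le3|w|^4$, the Paley–Zygmund inequality shows that each such pair has $|g_0(u)-g_0(v)|\ge R/4$ with probability at least $3/16$. So with probability at least $1/60$, the pairs with this separation have measure at least $1/60$.

In that event the lower and upper quantiles of mass $1/240$ are at least $R/4$ apart. That is, for some $\alpha$, the subsets $\{g_0\le\alpha\}$ and $\{g_0\ge\alpha+R/4\}$ of $X$ both have measure at least $1/240$. Let $\bar g_0$ be $g_0$ clipped to $[\alpha,\alpha+R/4]$.

*Smoothing.* Put $r_0=t$ and $r_i=2^{-k_i}r_{i-1}$ for $1\le i\le J$, and put $r_{J+1}=0$. Consider the following linear program in functions $g$ and $e_1,\dots,e_J\ge0$ on $X$, where $e_0=0$:

$$
\begin{aligned}
&|g(u)-g(v)|\le\lambda_id(u,v)\,(1+e_i(u)+e_i(v))\qquad\text{if $i=0$ or $d(u,v)\le4r_i$},\\
&\sum_{i\ge1}\delta_i^9\sum_ve_i(v)\le C|X|,\qquad \sum_v\mu(v)|g(v)-\bar g_0(v)|\le R/8000.
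\end{aligned}\tag{3}
$$

We claim that it is feasible for some $\gamma$, with $C$ an absolute constant.

Apply Lemma 1 with $\rho_i=4r_i$ for $i\ge1$ and $\rho_0=c'R/(\lambda\sqrt K)$, where $c'$ is a small constant. For large $K$ we have $\rho_0\ge4t$, as required. Put $e_i'=(2h_i/\lambda_i)^4$, so that $h_i\le\lambda_i(1+e_i')/2$. By Markov's inequality, the following all hold except with probability less than $1/60$:

- $\sum_v\mu(v)|g_1(v)-g_0(v)|\le R/16000$;
- $\sum_{i\ge1}\delta_i^9\sum_ve_i'(v)=O(|X|)$;
- the set $X_0=\{e_0'>1\}$ has $O(|X|/\delta_0^{10})$ vertices.

Fix a $\gamma$ for which these and the preceding event hold. Clip $g_1$ to $[\alpha,\alpha+R/4]$. The result is $\lambda_0$-Lipschitz on $X\setminus X_0$: use (b) for distances up to $\rho_0$, and $\lambda_0\rho_0\ge R$ for larger ones. Let $g$ be a $\lambda_0$-Lipschitz extension of this restriction, with values in the same interval.

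Set $e_i=\lambda_0/\lambda_i$ on $X_0$ and $e_i=e_i'$ elsewhere. The set $X_0$ adds $J\delta_0^9|X_0|=O(|X|)$ to the first sum in (3) and $O(R/\delta_0^8)$ to the second. This proves the claim. The algorithm tries every $\gamma$ and takes any solution of (3).

*Flattening.* Choose $\theta$ uniformly in $[\alpha+R/10,\alpha+R/8]$. Put $\ell_i=6\lambda_ir_i$ and $F_0=[\theta,\theta+\ell_0]$. To form $F_i$, divide each interval of $F_{i-1}$ into $2^{k_i}$ equal parts and keep an initial piece of length $\ell_i$ from each part. Then $F_i$ has $t/r_i$ intervals, of total length $6\lambda_it$.

Let $\phi:\mathbb R\to[0,t]$ rise from $0$ to $t$ at a constant rate on $F_J$ and be flat elsewhere. Outside $F_i$ its values are multiples of $r_i$. It differs by at most $r_{i+1}$ from the function that rises at rate $1/(6\lambda_i)$ on $F_i$. Hence

$$|\phi(a)-\phi(a')|\le|a-a'|/(6\lambda_i)+2r_{i+1}.\tag{4}$$

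Call $v\in X$ *rough at $i$* if $e_i(v)>1$. Discard $v$ if, for some $i\ge1$, it is rough at $i$ and $g(v)$ is within $2\ell_{i-1}$ of $F_{i-1}$.

The function $\phi\circ g$ is 1-Lipschitz on the remaining vertices. Only pairs with $0<d(u,v)<t$ need checking. Choose $j$ with $4r_{j+1}<d(u,v)\le4r_j$. If neither vertex is rough at $j$, apply (3) and (4). Otherwise let $i\le j$ be the first index at which one of them, say $v$, is rough. Constraint (3) at $i-1$ gives $|g(u)-g(v)|\le2\ell_{i-1}$. As $v$ was not discarded, $\phi$ is constant between these two values.

Set $f=\Lambda\phi\circ g$ on the remaining vertices and $f=4s$ on $Y$. Extend, clip and round down. By (3), the sets $\{g\le\alpha+R/16\}$ and $\{g\ge\alpha+3R/16\}$ each have measure at least $c$. We have $\ell_0=24s/(B\delta_0^4)$, which is much smaller than $R$. So these vertices are not discarded, and they receive the values $0$ and $4s$ respectively.

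*Counting.* A fixed number is within $2\ell_i$ of $F_i$ with probability $O(\lambda_it/R)$. By (3) and $|X|\le10R$, the expected number of discarded vertices is $O(\lambda t)$.

Let $N_i$ count the vertices of $U$ that lie in the shell, are discarded, or lie in $X$ with $g(v)\in F_i$. Then $\mathbf EN_i=O(\lambda_it)$. The other vertices of $U$ take at most $t/r_i-1$ values strictly between $0$ and $4s$. This number is zero for $i=0$ and at most $4^{k_i}$ otherwise. Therefore the expectation of the sum in the lemma is at most

$$\sum_i\omega_i\mathbf EN_i+\sum_{i\ge1}\omega_is_i4^{k_i}\le O(As/B)+JAK2^{-k_1}s\le s/2.$$

The sets $F_i$ have at most $4^K=O(n^2)$ intervals each. So the $N_i$ change at only polynomially many values of $\theta$, and we can find a good $\theta$ by enumeration. □

Next let $\nu:\mathbb Z\to\mathbb R_{\ge0}$ have finite support, and put $\Psi(y)=\sum_{y'}\nu(y')|y-y'|$. For $\tau\ge1$, call an integer *$\tau$-safe* if it minimizes $\tau y^2-\Psi(y)-ay$ over $\mathbb Z$ for some real slope $a$. Safe points are found by a convex hull computation.

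**Lemma 3.** *Let $y$ be $\tau$-safe and $\Delta>0$.*

- *(a) $\nu[y-r,y+r]\le4\tau r$ for every integer $r\ge1$.*
- *(b) The point $y$ is $(\tau+\Delta)$-safe. On either side of it, the $j$th $(\tau+\Delta)$-safe point is within distance $4(\tau+\Delta)j/\Delta$.*

*Moreover, (c) if $\nu$ has total mass $m$, then any $N$ consecutive integers include at least $N-m-2$ that are 1-safe.*

**Proof.** Translate so that $y=0$. For (a), safety gives

$$8\tau r^2\ge\Psi(2r)+\Psi(-2r)-2\Psi(0)\ge2r\,\nu[-r,r].$$

For (b), subtract an affine function from $\tau y^2-\Psi(y)$ to obtain $F\ge0$ with $F(0)=0$. Put $\tau'=\tau+\Delta$. The point $0$ also minimizes $F(y)+\Delta y^2$.

For $a>0$, every minimizer of $F(y)+\Delta y^2-ay$ lies in $[0,a/\Delta]$. Second differences are at most $2\tau'$, so one integer is a minimizer for an interval of slopes of length at most $2\tau'$. The slopes in $(0,2\tau'(j+1)]$ therefore give at least $j$ positive minimizers. The other side is symmetric.

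For (c), $\Psi$ is $m$-Lipschitz, so a minimizer for slope $a$ lies within $(m+1)/2$ of $a/2$. An interval of slopes of length $2(N-m-2)$ thus has all its minimizers among the given integers. Each minimizer accounts for length at most $2$. □

**Lemma 4.** *Let $y_0<y_1<\cdots$ satisfy $y_j-y_0\le\beta j$. Choose $\xi$ uniformly from $\{1,1+1/s,\dots,2-1/s\}$, and put $y(z)=y_{\lfloor\xi z\rfloor}$. For each $x\in\{1,\dots,s\}$, with probability at least $15/16$,*

$$y(z')-y(z)\le512\beta(z'-z)\qquad\text{for all integers }0\le z<x\le z'\le s.$$

**Proof.** If $z'>2x$, then $y(z')-y(z)\le2\beta z'\le4\beta(z'-z)$. So in case of failure, $\lfloor\xi x\rfloor$ lies in an interval $(j,j']\subseteq(0,4x]$ with $y_{j'}-y_j>256\beta(j'-j)$.

A minimal subcover of the union of these intervals has overlap at most two. Hence the union contains at most $2\cdot4x/256=x/32$ integers. Each integer equals $\lfloor\xi x\rfloor$ with probability at most $2/x$. □

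### 4.1 Bandwidth

**Nodes and tracks.** A *node* of the recursion is an interval $(p,q]$, together with sets $S_p\subseteq S_q\subseteq V$ of sizes $p$ and $q$. We write $s=q-p$ and $U=S_q\setminus S_p$. A node carries a list of *tracks*. A track $T$ consists of:

- a $\Lambda$-Lipschitz function $f:V\to\mathbb Z$;
- an *origin*, which is this node or an ancestor, and a set $Q$ of vertices held by the origin;
- a *curvature* $\tau\ge1$ and a *credit* $\Delta>0$;
- two strictly increasing *schedules* $y^-\le y^+$, which map $\{p,\dots,q\}$ to $\tau$-safe integers.

Safety refers to $\nu(y)=\Theta_{\hat s}(|Q\cap f^{-1}(y)|)$, where $\hat s$ is the size of the origin. The *range* of $T$ is $[y^-(p),y^+(q)]$. Its *load* is

$$m_T=\max_\pm\ \big(y^\pm(q)-y^\pm(p)\big)/s.$$

The track is *tight* if $y^-=y^+$.

A node also carries a monotone Boolean formula $\Phi$ with one variable for each track. Choose a threshold $y_T$ in the range of each track. A vertex $v$ is then *on the left* if $\Phi$ is true on the bits $\chi_T=[f_T(v)\le y_T]$. We maintain two invariants.

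- **(I1)** With all thresholds lowest, the left set is $S_p$. With all thresholds highest, it is $S_q$.
- **(I2)** If changing only $y_T$ can move $v$ between the sides, for some choice of the other thresholds, then $v\in Q_T$.

By (I1) and monotonicity, only vertices of $U$ can move.

We create two basic kinds of track. Both have curvature $1$ and the current node as origin, and Lemma 3(c) supplies their schedules.

- A *blank* has $f=0$, $Q=U$ and $y^-<0\le y^+$.
- A *selector for $\mu$* has the function $f$ of Lemma 2 and $Q=\{v\in U:0<f(v)<4s\}$. It is tight, with its schedule in $[1,4s-1]$.

The root has a single blank, and $\Phi$ is its bit.

**Groups.** The next two lemmas are proved together, by induction down the recursion. We may therefore assume that each earlier split added at most $C_1$ tracks and gave each child at least an $\eta$ fraction of its parent. In particular the depth is $O(K)$.

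Choose $D$ with $(1-\eta)^D\le1/8$, and put $D_i=Dk_i$. Consider a track at depth $h$ whose origin has depth $a$. Its *group* is the largest $i\ge1$ with

$$\lfloor h/D_i\rfloor-\lfloor a/D_i\rfloor\ge2,$$

or $0$ if there is no such $i$. An *epoch* of group $i$ is a run of $D_i$ depths that starts at a multiple of $D_i$.

An existing track enters or leaves group $i$ only at the start of such an epoch. In group $i$ we have $h-a=O(k_i)$. So the group has $O(C_1k_i)$ tracks, and a given origin belongs to it for $O(1)$ epochs.

For $i\ge1$ we also have $h-a\ge D_i$. Hence $s\le\hat s_i$ in every group. By the definition of $\Theta$, for any set $I$ of integers,

$$|\{v\in Q\cap U:f(v)\in I\}|\le\nu(I)/\omega_i.\tag{5}$$

Call group $i$ *old* if $\delta_i^{10}\le\delta_0$, and *young* otherwise. Put $M_i=C_2k_i\delta_i\log_2(2\delta_i)$. Since $M_i/\omega_i=C_2\log_2(2\delta_i)/(A\delta_i)$, we can choose $A$ so that

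$$4\tau_*\sum_iM_i/\omega_i\le\eta.\tag{6}$$

A node is *ready* if all curvatures are at most $\tau_*$ and the loads in each group $i$ sum to at most $M_i$.

**Lemma 5.** *A ready node with $s\ge\Lambda$ can be split into two nodes, each of size at least $\eta s$, that satisfy (I1) and (I2). Every track continues in each child, and each of its schedules there is the restriction of one of its present schedules. Each child gains at most $C_1$ tracks. A new track either has curvature $1$, or copies the function, origin, set $Q$ and curvature of a track in a young group.*

**Proof.** Start with all thresholds lowest, and raise the tracks one at a time to their highest thresholds. Let $T$ be the track whose raising first brings the left set to size at least $p+s/2$. Let $P$ be the set of vertices that it moves.

For $z\in\{p,\dots,q\}$, put the tracks before $T$ at $y^+(z)$ and those after $T$ at $y^-(z)$. Compared with their extreme positions, each of these tracks has moved along one schedule. By (I2), (5), Lemma 3(a) and (6), together they move at most $\eta s$ vertices.

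*Case 1: $|P|\le s/4$.* Put $T$ at $y^+(z)$. The resulting left set $S(z)$ satisfies

$$p+\eta s\le|S(z)|\le q-\eta s.\tag{7}$$

*Case 2: $|P|>s/4$.* Let $T$ be in group $i$. The symbols $f,Q,\nu,y^\pm$ now refer to $T$. Let $\ell$ be the largest power of two not exceeding $\omega_is/(128\tau_*)$. By (6), each schedule of $T$ spans at most $\ell$.

Consider the two intervals of length $2\ell$ at the ends of the range. By Lemma 3(a), each has $\nu$-mass at most $8\tau_*\ell$. By (5), each contains the values of at most $s/16$ vertices of $P$. So

$$P'=\{v\in P:\ y^-(p)+2\ell<f(v)<y^+(q)-2\ell\}$$

has at least $s/8$ vertices. Create a selector for the uniform measure on $P'$, with bit $\chi$. We will replace the bit of $T$ by

$$\Xi=\Xi^-\vee(\chi\wedge\Xi^+).$$

If the group is young, let $\Xi^-$ and $\Xi^+$ be the bits of two tight copies of $T$, with schedules $y^-$ and $y^+$ respectively.

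If the group is old, we build $\Xi^-$ in the zone $Z^-=(y^-(p)+\ell,\,y^-(p)+2\ell]$ and $\Xi^+$ in the zone $Z^+=[y^+(q)-2\ell,\,y^+(q)-\ell)$. Give each $v\in Q$ the weight

$$w(v)=\nu(f(v))\,/\,|Q\cap f^{-1}(f(v))|\le\omega_J.$$

The construction is recursive. Its input is an integer interval $Z$ and a set $Q'\subseteq Q\cap U\cap f^{-1}(Z)$, whose *density* is $w(Q')/|Z|$. We start with $Z=Z^\pm$ and the full set, of density at most $8\tau_*$.

If the density is at most $2^{-12}$, we return the bit of a tight track with function $f$, the origin of $T$, the set $Q'$, curvature $1$ and a schedule inside $Z$.

Otherwise we cut $Z$ into $1024$ equal blocks and take the two lightest, $Z_1<Z_2$. Let $Q_1,Q_2$ be the corresponding parts of $Q'$. If either has density at most $2^{-12}$, we recurse on it alone. If not, let $\mu_1,\mu_2$ be the normalized weights on $Q_1,Q_2$. Create a selector for $\mu=(\mu_1+\mu_2)/2$, with function $f'$ and bit $\chi'$.

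By Lemma 2, the set $\{0<f'<4s\}$ has at most $s/(2\omega_0)$ vertices of $U$, so its $\mu$-measure is at most $1/4$. Thus each of $\mu_1,\mu_2$ gives mass at least $c$ to one of the ends $\{f'=0\}$, $\{f'=4s\}$. Also, each end receives mass at least $c$ from one of $\mu_1,\mu_2$. Replacing $f'$ by $4s-f'$ if necessary, we get $\mu_1(f'=0)\ge c$ and $\mu_2(f'=4s)\ge c$.

Delete $\{f'=0\}$ from $Q_1$ and $\{f'=4s\}$ from $Q_2$. Recurse on both blocks, and return $\Xi_1\vee(\chi'\wedge\Xi_2)$. Since $Z_1<Z_2$, we have $\Xi_1\le\Xi_2$. So this formula selects $\Xi_2$ when $\chi'=1$ and $\Xi_1$ when $\chi'=0$. A deleted vertex never selects the branch from which it was deleted.

Each step multiplies the density by at most $(1-c)\cdot1024/1023\le1-c/2$. The recursion therefore has depth bounded in terms of $\tau_*$, and this determines $C_1$. Every interval used has $|Z|=\Omega(\omega_is)$. For large $K$, this justifies the two steps we have left unchecked.

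- The selectors exist, because $\mu(v)=O(\omega_J/(\omega_is))=O(\delta_i^{10}/s)\le\delta_0^2/s$. Here we use that the group is old.
- The schedules at the leaves exist. By (2), a leaf track has total mass at most $2^{10}w(Q')+2^{10-k_1}\cdot8\tau_*\ell\le|Z|/2$. Since $|Z|\ge4s$, Lemma 3(c) gives $s+1$ safe points in $Z$.

For both young and old groups, the value of $\Xi$ at a vertex $v$ always equals $[f(v)\le y]$ for some $y$ in the range of $T$. Let $\Xi(z)$ be its value when all new tracks are at their scheduled thresholds for $z$. Then

$$[f\le y^-(z)]\le\Xi(z)\le[f\le y^+(z)].\tag{8}$$

On $P'$ we have $\Xi=\chi$. So $\Xi$ is always true on at least $cs/8=2\eta s$ vertices of $P$, and always false on at least as many. Define $S(z)$ using $\Xi(z)$ in place of the bit of $T$. The other tracks move at most $\eta s$ vertices, so (7) holds again.

*The children.* In both cases $z\mapsto|S(z)|$ is a nondecreasing map from $\{p,\dots,q\}$ to itself, so it has a fixed point $z$. Split there, with $S_z=S(z)$. By (7) the split is balanced.

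A track placed at $y^-(z)$ gets the schedules $(y^-,y^-)$ in the left child and $(y^-,y^+)$ in the right child. A track placed at $y^+(z)$ gets $(y^-,y^+)$ in the left child and $(y^+,y^+)$ in the right child. This completes Case 1.

In Case 2, both children also receive the tracks of $\Xi$ and a new blank with bit $\chi_0$.

- In the left child, $T$ becomes tight with schedule $y^-$, and $\chi_T$ is replaced in $\Phi$ by $\chi_T\vee(\Xi\wedge\chi_0)$.
- In the right child, $T$ becomes tight with schedule $y^+$, and $\chi_T$ is replaced by $\chi_T\wedge(\Xi\vee\chi_0)$.

Invariant (I1) follows from (8). For (I2), note that at each vertex the substituted expression equals the bit of $T$ at some threshold in its former range. So (I2) is inherited by the other existing tracks. It also follows that any vertex moved by $T$, or by a track derived from $T$, lies in $Q\cap U$. A leaf track moves only vertices that select it and have their value in its interval $Z$, and these lie in its set $Q'$. Blanks and selectors satisfy (I2) by definition. □

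**Lemma 6.** *Every node can be made ready in polynomial time, without changing $\Phi$ or the range of any track.*

**Proof.** Put $\epsilon_i=1/\delta_i$ for old groups and $\epsilon_i=1/(K\delta_i)$ for young groups. At the start of an epoch, every credit in group $i$ is reset to $\epsilon_i$. A newly created track in the group also starts with credit $\epsilon_i$.

*Restarts.* A track is *due* if $m_T\Delta\ge2^{13}\tau_*$. To restart it, put $\beta=8\tau_*/\Delta$, increase its curvature by $\Delta/2$, and halve its credit. Rebuild $y^-$ as in Lemma 4, from the safe points going upward from $y^-(p)$. Rebuild $y^+$ in the mirror image, going downward from $y^+(q)$, with the same $\xi$.

As long as curvatures stay at most $\tau_*$, Lemma 3(b) gives the hypothesis of Lemma 4. Each new schedule spans at most $2\beta s$, while the range has length at least $m_Ts>4\beta s$. So $y^-\le y^+$, and the range is unchanged.

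Call a position $x\in(p,q]$ *good* for this restart if the conclusion of Lemma 4 holds at $x$ for both schedules. Otherwise call it *bad*. Each position is bad with probability at most $1/8$.

For each group we keep weights $W(x)$ on the positions, reset to $1$ at the start of each epoch. A restart multiplies bad weights by $4$ and good weights by $1/2$. The expected multiplier is below $1$, so we can choose $\xi$ so that the total weight does not increase.

*The procedure.* For each group $i$, repeat the following. If some track is due, restart it. If none is due and the total load exceeds $M_i$, raise all credits in the group at unit rate until some track is due. Otherwise stop.

We claim that along any path of the recursion, the total raise during one epoch stays below $1/\delta_i$.

Up to the first violation of this claim, curvatures are bounded. Indeed, follow a track back through the tracks from which it was copied, to the point where its curvature was $1$. In group $i$ this lineage receives credit at most $2/\delta_i$ in each of $O(1)$ epochs. It also receives $1/(K\delta_i)$ for each of $O(K)$ copyings within a young group. The total over all groups is $O(1)$, with a constant depending only on $\eta$ and $D$. This defines $\tau_*$.

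Now fix a path and an epoch, and consider any moment up to the first violation. Let $N=O(C_1k_i)$ be the number of tracks in the group, and put $L=1+\log_2(2/(\delta_i\epsilon_i))$. Young groups have $K<\delta_i^{130}$, so $L=O(\log2\delta_i)$ in every group. All credits are at most $2/\delta_i$.

Fix a position $x$ in the current node. Suppose a track is restarted at credit $\Delta$. Its next restart on the path occurs at credit at least $\Delta/2$. If $x$ is good, its load stays at most $512\beta=2^{12}\tau_*/\Delta$ until then, so the next restart occurs at credit at least $2\Delta$. Its first restart in the epoch occurs at credit at least $\epsilon_i$.

Hence each track has at most $L$ more good restarts than bad ones. If $n_g$ and $n_b$ are the totals for the group, then

$$n_g\le n_b+NL,\qquad W(x)=4^{n_b}2^{-n_g}\ge2^{n_b-NL}.$$

The current node has at least an $\eta^{D_i}$ fraction of the positions of the node that began the epoch. So it contains an $x$ with $W(x)\le\eta^{-D_i}$. For this $x$ we get $n_g+n_b=O(C_1k_iL)$. This bounds the number of restarts on the path.

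Finally consider the potential $\sum_T\ln(\Delta_T/\epsilon_i)$, summed over the group. It starts at $0$ and is at most $NL$. New tracks do not change it, and each restart lowers it by $\ln2$. While credits are being raised, no track is due, so the potential grows at rate

$$\sum_T\frac1{\Delta_T}\ge\frac{\sum_Tm_T}{2^{13}\tau_*}>\frac{M_i}{2^{13}\tau_*}.$$

A total raise of $1/\delta_i$ would therefore force $M_i=O(\tau_*C_1k_i\delta_i\log2\delta_i)$. This is false for large $C_2$, which proves the claim. The bound on restarts shows that the procedure stops after polynomially many steps. □

**Theorem 1.** *Given $n\ge2$ rational spread vectors and an integer $1\le b\le n$, one can find, in deterministic polynomial time, an ordering $\pi$ such that for all $u,v$,*

$$|\pi(u)-\pi(v)|\le O\Big(\sqrt{\log n\,\log(2n/b)}\Big)\cdot\big(|x_u-x_v|+b\big).$$

**Proof.** Apply Lemmas 6 and 5 until all nodes have size at most $\Lambda b$. There are $O(n)$ nodes, each with $O(K)$ tracks. Thresholds are polynomially bounded, and all other numbers have polynomial bit length. So the running time is polynomial.

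Take a node $(p,q]$ and vertices $u\in S_p$, $v\notin S_q$. By (I1) and monotonicity, some track has $f(u)\le y^-(p)$ and $f(v)>y^+(q)\ge y^-(p)+s$. Hence

$$s\le\Lambda d(u,v).\tag{9}$$

Now suppose $\Gamma=\pi(v)-\pi(u)>3\Lambda b$. Follow the recursion toward the position midway between $\pi(u)$ and $\pi(v)$, and stop at the first node of size at most $\Gamma/3$. This node lies strictly between the two positions and has size at least $\eta\Gamma/3$. By (9), $\Gamma\le3\Lambda d(u,v)/\eta$.

The theorem follows, since $\Lambda\le B(\sqrt{K\ln n}+K)$ and $K=O(\log(2n/b))$. □

**Theorem 2.** *The algorithm runs in deterministic polynomial time and finds an ordering of bandwidth $O\big(b^*\sqrt{\log n\,\log(2n/b^*)}\big)$. This bandwidth is also $O(\mathrm{sdp}\cdot\log n)$.*

**Proof.** Apply Theorem 1 to the vectors of Section 2. Every edge has length at most $b$, and $b=O(\mathrm{sdp})=O(b^*)$. The function $b\sqrt{\log(2n/b)}$ is increasing on $(0,n]$. □

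### 4.2 Minimum-length ordering

**Theorem 3.** *For each fixed integer $p\ge2$, the minimum $L_p$ norm of the dilations can be approximated within $O(\log n)$ in deterministic polynomial time. The constant in the ratio does not depend on $p$.*

**Proof.** Drop the edge constraints from (1) and minimize $\sum_{uv\in E}|x_u-x_v|^p$. This is convex in the Gram matrix. The quarter-circle embedding shows that the $p$th root of the minimum is at most twice the optimum.

Apply Theorem 1 with $b=1$ to an approximate minimizer. Distinct spread vectors are at least $1/4$ apart, so each dilation is $O(\log n)\,|x_u-x_v|$. □

## 5 How good is the SDP?

Subdivided complete trees are classical examples of large bandwidth with small local density; see [6]. They also show that no rounding of (1) can beat $\log n$ in the worst case.

**Theorem 4.** *There are arbitrarily large trees with $\mathrm{sdp}=O(1)$ and $b^*=\Omega(\log n)$. Hence the worst-case integrality gap of (1) is $\Theta(\log n)$.*

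**Proof.** Take a complete ternary tree of height $H$. Replace each edge from a vertex of height $h$ to a child by a *segment* of $4^h$ edges. A subtree of height $h$ then has $\Theta(4^h)$ vertices.

In any ordering, some gap between consecutive positions is crossed by at least $H$ edges. Indeed, the path from the first vertex to the last crosses every gap and avoids one of the three subtrees of height $H-1$, so induction applies. Degrees are at most four, so $b^*\ge H/4$.

A ball of radius $r\ge1$ in the tree has $O(r)$ vertices. To see this, let $h$ be least with $4^h>2r$. If $h>H$, the whole tree has $O(r)$ vertices. Otherwise the ball contains no whole segment of length at least $4^h$. It therefore meets at most four such segments and at most one subtree of height $h-1$.

Embed the tree with unit edges, giving each segment its own coordinate direction. A path uses at most two segments partially, and at most two whole segments of each length. So its length is at most five times its longest portion within one segment. Thus Euclidean distances are at least a fifth of tree distances.

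After scaling by a constant, we obtain points $w_v$ such that edges have length $O(1)$ and the $j$th nearest neighbor of each point is at distance at least $2j$. The Gaussian kernel is positive semi-definite, so there are vectors with

$$x_u\cdot x_v=n^2\exp\big(-|w_u-w_v|^2/(2n^2)\big).$$

They satisfy

$$\min\big(|w_u-w_v|^2/2,\ n^2\big)\le|x_u-x_v|^2\le|w_u-w_v|^2.$$

The $j$th nearest neighbor of each $x_v$ is therefore at distance at least $j$, and (1) holds with $b=O(1)$. The matching upper bound is Theorem 2. □

## 6 Conclusions and further work

The relaxation (1) determines bandwidth within $O(\log n)$, and in the worst case no better. An $o(\log n)$-approximation for general graphs must therefore use a different lower bound on the optimum. We have not shown that the ratio $\sqrt{\log n\log(2n/b^*)}$ is tight for this relaxation when $b^*=n^{1-o(1)}$. Our constants are very large, and a simpler rounding with the same guarantee would be of interest.

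## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* 7, 1986.

[2] A. Anand, Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more, arXiv:2610.17237, 2026.

[3] A. Blum, G. Konjevod, R. Ravi, S. Vempala, Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems, *STOC* 1998; *Theoret. Comput. Sci.* 235, 2000.

[4] L. Caffarelli, X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS, 1995.

[5] M. Chudnovsky, D. Lokshtanov, E. Nevo, Forbidden subgraphs of graphs with low bandwidth, arXiv:2609.01949, 2026.

[6] F. R. K. Chung, P. D. Seymour, Graphs with small bandwidth and cutwidth, *Discrete Math.* 75, 1989.

[7] C. Dubey, U. Feige, W. Unger, Hardness results for approximating the bandwidth, *J. Comput. Syst. Sci.* 77, 2011.

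[8] J. Dunagan, S. Vempala, On Euclidean embeddings and bandwidth minimization, *APPROX-RANDOM* 2001.

[9] U. Feige, Approximating the bandwidth via volume respecting embeddings, *J. Comput. Syst. Sci.* 60, 2000.

[10] U. Feige, K. Talwar, Approximating the bandwidth of caterpillars, *Algorithmica* 55, 2009.

[11] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] A. Gupta, Improved bandwidth approximation for trees and chordal graphs, *J. Algorithms* 40, 2001.

[13] P. Hajłasz, Sobolev spaces on an arbitrary metric space, *Potential Anal.* 5, 1996.

[14] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor, Measured descent: a new embedding method for finite metrics, *Geom. Funct. Anal.* 15, 2005.

[15] J. R. Lee, Volume distortion for subsets of Euclidean spaces, *Discrete Comput. Geom.* 41, 2009.

[16] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* 46, 1999.

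[17] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *J. Comput. Syst. Sci.* 37, 1988.

## Appendix

**Proof of Lemma 1.** We move the points in $J+1$ deterministic stages and then project onto $\gamma$.

*One scale.* Fix a multiset of at most $n$ points, a scale $\sigma>0$ and $0<\epsilon\le1/2$. For a distribution $p$ on the points, let $\bar p$ be its mean and $H(p)\in[0,\ln n]$ its entropy. For one of the points $x$, put

$$\mathcal Q_x(p)=(1-\epsilon)|x-\bar p|^2+\epsilon\sum_wp(w)|x-w|^2,\qquad F_x(p)=\mathcal Q_x(p)-\sigma^2H(p).$$

The function $F_x$ is strictly convex, and its minimizer $p_x$ has full support. Hence, for every distribution $p$,

$$F_x(p)-F_x(p_x)=(1-\epsilon)|\bar p-\bar p_x|^2+\sigma^2\mathrm{KL}(p\,\|\,p_x).$$

Also $F_x(p)-F_{x'}(p)=|x|^2-|x'|^2-2(x-x')\cdot\bar p$. Apply the first identity at $x$ with $p=p_{x'}$ and at $x'$ with $p=p_x$, and add. This gives

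$$2(1-\epsilon)|\bar p_x-\bar p_{x'}|^2+\sigma^2\mathrm{KL}(p_x\|p_{x'})\le2(x-x')\cdot(\bar p_x-\bar p_{x'}).$$

Write $a=|x-x'|$. It follows that

$$|\bar p_x-\bar p_{x'}|\le\frac a{1-\epsilon},\qquad \sum_w\Big(\sqrt{p_x(w)}-\sqrt{p_{x'}(w)}\Big)^2\le\mathrm{KL}(p_x\|p_{x'})\le\frac{a^2}{\sigma^2}.\tag{10}$$

Write $q(\sigma)=\mathcal Q_x(p_x)$ and $\psi(\sigma)=F_x(p_x)/\sigma^2$. Comparing with the point mass at $x$ shows that $-\ln n\le\psi(\sigma)\le0$ and

$$|x-\bar p_x|^2\le q(\sigma)\le\sigma^2\ln n.\tag{11}$$

Using the same $p_x$ at scale $2\sigma$ gives $\psi(2\sigma)\le\psi(\sigma)-\frac34q(\sigma)/\sigma^2$. So over any run of consecutively doubling scales,

$$\sum_\sigma q(\sigma)/\sigma^2\le\tfrac43\ln n.\tag{12}$$

Define $v_\sigma(x)\ge0$ by $v_\sigma(x)^2=\sum_wp_x(w)\,(\gamma\cdot(w-x))^2$. We claim that

$$|\gamma\cdot(\bar p_x-\bar p_{x'})|\le\frac{2a}\sigma\big(v_\sigma(x)+v_\sigma(x')\big)+[\sigma<2a]\;|\gamma\cdot(x-x')|.\tag{13}$$

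If $\sigma<2a$, this follows from $|\gamma\cdot(\bar p_x-x)|\le v_\sigma(x)$.

Otherwise let $Z$ be the left side of (13), and let $m$ be the midpoint of $\gamma\cdot\bar p_x$ and $\gamma\cdot\bar p_{x'}$. Write $Z=\big|\sum_w(p_x(w)-p_{x'}(w))(\gamma\cdot w-m)\big|$. By Cauchy–Schwarz and (10),

$$Z^2\le\frac{2a^2}{\sigma^2}\sum_w\big(p_x(w)+p_{x'}(w)\big)(\gamma\cdot w-m)^2\le\frac{a^2}{\sigma^2}\big(2v_\sigma(x)^2+2v_\sigma(x')^2+Z^2\big).$$

Since $a/\sigma\le1/2$, this proves (13).

*One stage.* A stage uses $k$ consecutively doubling scales, and moves each point $x$ to the average of its $k$ means $\bar p_x$. Let $\tilde h(x)$ be the average of $v_\sigma(x)/\sigma$ over these scales.

Write $\|\cdot\|_r$ for the $r$th moment norm over $\gamma$. Four-wise independence and the triangle inequality give $\|v_\sigma(x)^2\|_2\le\sqrt3\,q(\sigma)/\epsilon$. By (12) and Cauchy–Schwarz,

$$\|\tilde h(x)\|_4=O\Big(\sqrt{(\ln n)/(k\epsilon)}\Big).\tag{14}$$

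*All stages.* Start with the points $x_v$, $v\in X$. Stage $0$ uses $\epsilon=1/2$ and the single scale $16\rho_0$. Stage $j\ge1$ acts on the output of the previous stage. It uses $\epsilon=1/(2\delta_j)$ and $k_j$ scales starting at $16\rho_j$. Let $g_1(v)$ be the projection onto $\gamma$ of the final position of $v$.

By (11), each point moves by a total of $O(\rho_0\sqrt{\ln n})=O(\rho_0\lambda\sqrt K)$. This gives (a).

By (10), the stages together expand distances by a factor of at most $2\prod_{j\ge1}(1-2^{-j})^{-1}<8$. So if $d(u,v)\le\rho_i$, the last term of (13) vanishes at every scale of stage $i$. Let $\tilde h_j$ denote the function $\tilde h$ of stage $j$. After stage $i$, the projections of $u$ and $v$ differ by at most $16\,d(u,v)(\tilde h_i(u)+\tilde h_i(v))$. By (13), each later stage $j$ adds at most $16\,d(u,v)(\tilde h_j(u)+\tilde h_j(v))$. This gives (b) with $h_i=16\sum_{j\ge i}\tilde h_j$.

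Finally, (14) gives $\|\tilde h_j\|_4=O(\lambda\delta_j^{13/2})$ for every $j$. For $j=0$ this uses $K=\delta_0^{13}$. Summing the geometric series gives $\|h_i\|_4=O(\lambda\delta_i^{13/2})$, which is (c). □
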